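# A Sharp Theory of Coherent Chain-of-Thought: Unrestricted Weights and Higher-Order Error Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot Chain-of-Thought (CoT) prompting lets a language model use its earlier reasoning steps when it produces later ones. Cui et al. modeled this with one linear attention layer, comparing a transformer that keeps the whole chain (Coherent CoT) with transformers that see one step at a time (Stepwise ICL). Their theorem covers one intermediate step and weights of a prescribed diagonal form. In this work, we remove both restrictions. With $D$ demonstrations in dimension $d\ge3$, the optimal excess loss over all weights is asymptotically $(d-1)/D$ for Coherent CoT and $(d+3)/D$ for Stepwise ICL. Both values are strictly below the restricted optima. With $T$ intermediate steps, the optimum of Stepwise ICL grows to $(d-1+(T+1)^2)/D$, whereas Coherent CoT improves in rate. It reaches $O(D^{-2})$ with $3d+1$ steps, and a number of steps linear in $d$ is necessary for this. For every $k$, a chain of length independent of $D$ reaches $O(D^{-k})$.

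## 1 Introduction

Few-shot Chain-of-Thought (CoT) prompting supplies a large language model with worked examples whose intermediate steps are written out [12]. The model then answers a new question step by step, and each step can attend to everything before it.

To understand the value of this access, Cui et al. [4] compared two procedures for in-context learning (ICL) on a noisy regression task. In "Stepwise ICL", each step sees only the output of the preceding step. In "Coherent CoT", one transformer sees the input and all earlier outputs. Their main theorem computes the optimal loss of Coherent CoT, which is smaller than their optimal loss for Stepwise ICL.

However, these optima are taken over a prescribed family of weights. The family has three parameters for Coherent CoT and contains a single predictor for Stepwise ICL. It therefore leaves open how the procedures compare when all weights are trained. The analysis is also limited to one intermediate step, where both excess losses have order $1/D$ in the number $D$ of demonstrations.

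Our **first contribution** is to determine both optima over all weights, for the data, architecture and objective of [4]. The restriction turns out to matter: when the label noise is not small, the best Coherent CoT model in the prescribed family is worse than the best Stepwise ICL model. With unrestricted weights on both sides, Coherent CoT wins by $4/D+o(1/D)$ at every positive noise level.

Our **second contribution** is a separation in rate for longer chains. We find the exact leading constant of Stepwise ICL for every length, and it increases with the length. In contrast, Coherent CoT can cancel its sampling error to any prescribed order, using one attention head, shared weights and one scalar output per step.

Our **third contribution** is to locate, up to a constant factor, the length at which the rate changes. A non-asymptotic lower bound shows that about $d/2$ steps are needed to improve on $1/D$. An explicit construction shows that $3d+1$ steps suffice.

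## 2 Related Works

**Empirical Insights in CoT.** CoT prompting was introduced in [12]. The experiments of [6] show that lengthening the reasoning in a prompt can help even when no information is added. Our longer chains have this property, since they use the same demonstrations at every length.

**Theories in ICL and CoT.** For a single pass through one linear attention layer, the optimal predictor is a preconditioned gradient step [1, 9, 14]. These results do not cover two passes, where the prediction is nonlinear in both the sample covariance and the query. The stepwise view of CoT comes from [8]. The closest work is [4], whose model we adopt.

Another line of work studies CoT for in-context weight prediction. There, CoT implements multi-step gradient descent [5] or the heavy-ball method [3], and its high-dimensional error is analyzed in [11]. Those iterations already give arbitrary powers of $1/D$. They use $d$-dimensional thoughts stored in dedicated rows, a marker row and a residual connection. The model of [4] has none of these, so those constructions do not transfer.

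**Error Compensation.** Our higher-order construction borrows an idea from composite pulse sequences, where commutators of imperfect operations cancel an unknown systematic error [2, 7]. Its proof also uses the standard orbit argument of geometric control [10]. The coordinate sweeps in our explicit construction are successive over-relaxation sweeps [13] with specially chosen parameters.

## 3 Theoretical Results

Section 3.1 gives the setup. Section 3.2 determines the optimal losses over all weights, and Section 3.3 studies Coherent CoT with longer chains. Asymptotic statements refer to $D\to\infty$ with all other parameters fixed.

### 3.1 Model Setup

**Data generation process.** We use the distribution of [4].

**Assumption 3.1 (Data Generation Process).** Let $d\ge2$ and $\sigma>0$. Each prompt draws $\beta$ uniformly from the unit sphere of $\mathbb R^d$. Given $\beta$, the $D$ examples $(x_i,z_i,y_i)$ and the query $(x_q,z_q,y_q)$ are i.i.d. with
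$$x\sim N(0,I_d),\qquad z=\beta^\top x,\qquad y=z+\epsilon,$$
where $\epsilon\sim N(0,\sigma^2)$ is independent of $x$.

A chain with $T\ge1$ intermediate steps has the entries
$$z^{(0)}=x,\qquad z^{(1)}=\dots=z^{(T)}=z,\qquad z^{(T+1)}=y.$$
The case $T=1$ is the setting of [4]. Increasing $T$ adds reasoning steps without adding information.

**Model architecture.** The model is the single-head linear attention layer
$$f(E)=\tfrac1D\,VEE^\top AE,\qquad V=W_{out}W^V,\qquad A=(W^K)^\top W^Q.$$
The matrices $V$ and $A$ are arbitrary and may depend on $D$. Suppose that $E$ has columns $h_1,\dots,h_D,h_q$, and let $\mathsf v^\top$ be a row of $V$. The corresponding output in the query column is
$$\frac1D\sum_{i=1}^D(\mathsf v^\top h_i)(h_i^\top Ah_q)+\frac1D(\mathsf v^\top h_q)(h_q^\top Ah_q).\tag{1}$$
We call $\mathsf v$ the value vector and the last summand the self term.

**Coherent CoT and Stepwise ICL.** Both procedures start from $\hat z^{(0)}=x_q$, produce $\hat z^{(1)},\dots,\hat z^{(T+1)}$ in order, and predict $\hat y_q=\hat z^{(T+1)}$.

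**Definition 3.1 (Stepwise ICL).** Step $t$ has its own model. Its prompt has columns $h_i=(z_i^{(t-1)},z_i^{(t)})$ and $h_q=(\hat z^{(t-1)},0)$. The output in the last row is $\hat z^{(t)}$.

**Definition 3.2 (Coherent CoT).** All steps use the same model. At step $t$, the prompt has columns
$$h_i=(x_i,z_i^{(1)},\dots,z_i^{(T)},y_i),\qquad h_q=(x_q,\hat z^{(1)},\dots,\hat z^{(t-1)},0,\dots,0).$$
The output in the row of $z^{(t)}$ is $\hat z^{(t)}$.

**Training objectives.** As in [4], the loss is $L=\mathbb E(\hat y_q-y_q)^2$. The excess loss is
$$R=L-\sigma^2=\mathbb E(\hat y_q-\beta^\top x_q)^2.$$
We write $R_{\rm ICL}(T)$ and $R_{\rm CoT}(T)$ for its infimum over all weights under the two procedures.

### 3.2 Coherent CoT vs Stepwise ICL

For $T=1$ and the weights allowed by Assumption 3.2 of [4], Theorems 3.1 and 3.2 of [4] give the following optimal excess losses, up to $o(1/D)$:
$$\text{Stepwise ICL: }\ \frac{d+7+\sigma^2}{D},\qquad\text{Coherent CoT: }\ \frac1D\left(d-1+\sigma^2+\frac{8(d-1)\sigma^2}{(d-1)\sigma^2+2}\right).\tag{2}$$
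The second expression is a rearrangement of their formula. We first determine the unrestricted optimum of Stepwise ICL.

**Theorem 3.1.** *Under Assumption 3.1, for every $T\ge1$,*
$$R_{\rm ICL}(T)=\frac{d-1+(T+1)^2}{D}+o\left(\frac1D\right).$$

The proof is in Appendix A.2. It identifies the possible limits of the weights and bounds the sampling error separately along $\beta$ and orthogonally to $\beta$.

The next theorem gives the unrestricted optimum of Coherent CoT in the setting of [4].

**Theorem 3.2.** *Under Assumption 3.1 with $d\ge3$,*
$$R_{\rm CoT}(1)=\frac{d-1}{D}+o\left(\frac1D\right).$$
*For every $d\ge2$, this excess loss is attained by*
$$A=\operatorname{diag}(2I_d,-1,0),\qquad V_{d+1,:}=(0,\dots,0,\tfrac12,0),\qquad V_{d+2,:}=(0,\dots,0,1,0).\tag{3}$$

The proof is in Appendix A.3. Most of it concerns the lower bound, which must allow weights that break rotational symmetry, diverge with $D$, or exploit the self term.

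Comparing the two theorems with (2) gives the following proposition directly.

**Proposition 3.1.** *Let $T=1$ and $d\ge3$. Both restricted optima in (2) have strictly suboptimal leading constants. If $(d-1)\sigma^2\ge2$, the restricted optimum of Coherent CoT exceeds $R_{\rm ICL}(1)$ for large $D$. Over all weights,*
$$R_{\rm ICL}(1)-R_{\rm CoT}(1)=\frac4D+o\left(\frac1D\right).$$

**Insights from the theory.** With the weights (3),
$$\hat z^{(1)}=\frac1D\sum_i z_ix_i^\top x_q,\qquad \hat y_q=\Big(2-\frac1D\sum_i z_i^2\Big)\hat z^{(1)}+O(1/D).$$
The intermediate prediction has excess loss $(d+1)/D$. Of this, $2/D$ comes from the fluctuation of $\frac1D\sum_i z_i^2$. The second step measures that fluctuation and subtracts it, which requires attending to $x_q$ again. The optimal Stepwise ICL model instead ends $2/D$ above the loss of this intermediate prediction.

### 3.3 Error Correction with Longer Chains

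We now ask when more steps improve the rate of Coherent CoT. The first theorem gives two limits.

**Theorem 3.3.** *Under Assumption 3.1, the following statements hold.*

1. *If $2(T+1)<d$, then for every $D\ge1$,*
$$R_{\rm CoT}(T)\ge\frac{d-T-1}{d}\cdot\frac{d-2T-2}{D+d-2T-2}.$$
2. *For every $T$, we have $R_{\rm CoT}(T)=\Omega(D^{-(T+1)})$.*

The proof is in Appendix A.4. Thus short chains remain at order $1/D$, and no fixed chain achieves every power of $1/D$. Each individual power is nevertheless achievable.

**Theorem 3.4.** *Under Assumption 3.1, for every integer $k\ge2$ there is a finite $T_0(d,k)$ such that*
$$R_{\rm CoT}(T)=O(D^{-k})\qquad\text{for all }T\ge T_0(d,k).$$
*The weights can be chosen independently of $D$. For $k=2$, one can take $T_0(d,2)=3d+1$.*

The proof is in Appendix A.5. It gives explicit weights for $k=2$. For larger $k$, it proves existence without an explicit bound on $T_0(d,k)$.

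**Remark 3.1.** Theorem 3.4 does not need Gaussian data. It holds uniformly over $\|\beta\|_2\le1$ if $x$ and $\epsilon$ have all moments, $\mathbb E xx^\top$ is nonsingular, and $\epsilon$ is centered, nondegenerate and independent of $x$. The weights then also depend on $\mathbb E xx^\top$.

**Insights from the theory.** Every attention step reads the demonstrations through the same sample covariance matrix, so all steps share the same sampling error. In Stepwise ICL, the contributions of this error accumulate and produce the term $(T+1)^2$. In Coherent CoT, earlier outputs modify the vector that the next step reads, and the contributions can be arranged to cancel. The early outputs in our construction serve as scratch values rather than estimates of $z_q$. The objective permits this because it scores only the final answer.

## 4 Conclusion

This paper determines the optimal losses of Coherent CoT and Stepwise ICL in the model of [4] without assumptions on the weights. For longer chains, the advantage of Coherent CoT grows from a smaller constant to an arbitrarily high polynomial rate, and the first improvement in rate occurs at length $\Theta(d)$. The results concern optimal weights and do not show that gradient training finds them. The growth of $T_0(d,k)$ and the matching lower bound in Theorem 3.2 for $d=2$ remain open.

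## A Proofs

### A.1 Preliminaries

Write $x=x_q$ and $n=d+1$. Regard $\mathbb R^d$ as the first $d$ coordinates of $\mathbb R^n$, whose standard basis is $e_1,\dots,e_n$. Set
$$\xi_i=(x_i,\epsilon_i/\sigma),\qquad S=\frac1D\sum_i\xi_i\xi_i^\top,\qquad s=\beta^\top S\beta.$$
The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm at a given point. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a polynomial function. Functions of $\beta$ are always considered on the unit sphere.

Every linear functional of a demonstration has the form $p(\beta)\cdot\xi_i$, where
$$p(\beta)=p_c+p_z\beta,\qquad p_c\in\mathbb R^n,\quad p_z\in\mathbb R.$$
We call such a function $p$ a *probe*, and write $p_x$ for the first $d$ coordinates of $p_c$. A linear map $K$ from $\mathbb R^d$ to the probes is viewed as an $n\times d$ matrix depending on $\beta$. The inner product of two probes is affine:
$$p\cdot w=(p_c\cdot w_c+p_zw_z)+(w_zp_x+p_zw_x)\cdot\beta.\tag{4}$$

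We use four elementary facts.

**(P1)** *For polynomial functions of bounded degree, $\|fg\|\asymp\|f\|\|g\|$.* A nonzero polynomial function is nonzero almost everywhere, since the sphere is a connected analytic manifold. The claim follows by compactness.

**(P2)** *Two probes that are parallel on a set of positive measure are linearly dependent.* By analyticity, they are parallel everywhere. If they were independent, their span would contain a nonzero constant probe $u$. Every probe in the span would then take values in $\mathbb Ru$, and so would be a constant multiple of $u$.

**(P3)** *The product of two nonconstant affine functions of $\beta$ is not affine.* Otherwise, taking even parts shows that a product of two nonzero linear forms is constant. Such a product vanishes somewhere but not everywhere.

**(P4)** *Suppose that probes $p,w$ satisfy $p\cdot w\equiv v\cdot\beta$. If this holds for one $w$ and two linearly independent vectors $v$, then $w_z\ne0$. If $w=\beta+\omega$, then with $\kappa=p_z$ and $\bar v=p_c+\kappa\omega$,*
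$$p=\bar v+\kappa(\beta-\omega),\qquad \bar v\in v+\mathbb Re_n,\qquad \bar v\cdot\omega=-\kappa(1-|\omega|^2).\tag{5}$$
Both claims follow by comparing coefficients in (4).

The matrix $\sqrt D(S-I)$ is independent of $(x,\beta)$. It converges, with all moments, to a centered Gaussian symmetric matrix $\Delta$ satisfying
$$\mathbb E[(p^\top\Delta w)(p'^\top\Delta w')]=(p\cdot p')(w\cdot w')+(p\cdot w')(w\cdot p').$$
Write $p\odot w=(pw^\top+wp^\top)/2$. For symmetric $\Gamma$,
$$\mathbb E\langle\Gamma,\Delta\rangle^2=2|\Gamma|^2,\qquad 2|p\odot w|^2=|p|^2|w|^2+(p\cdot w)^2.\tag{6}$$

By (1), either procedure outputs a polynomial $F(x,\beta,S)$ whose degree is bounded in terms of $T$. Define
$$\Phi_D(x,\beta,\Delta)=\sqrt D\,\big(F(x,\beta,I+\Delta/\sqrt D)-\beta\cdot x\big).$$

**Lemma A.1.** *Uniformly over all weights, $DR=(1+o(1))\|\Phi_D\|^2$. In particular, if $DR\to\Lambda<\infty$ along a sequence of weights, then a subsequence of $\Phi_D$ converges to a polynomial $\Phi$ with $\mathbb E\Phi^2=\Lambda$.*

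*Proof.* We have $DR=\mathbb E\Phi_D(x,\beta,\sqrt D(S-I))^2$. This is a quadratic form in $\Phi_D$ on a fixed finite-dimensional space. By convergence of moments, these forms converge to the positive definite form $\|\cdot\|^2$. ∎

In the next two lower bounds, we fix a sequence with $DR\to\Lambda<\infty$ and bound $\Lambda$. We pass to subsequences freely and use the same letter for a convergent quantity and its limit.

### A.2 Proof of Theorem 3.1

**Upper bound.** Let the first model output $\beta^\top Sx$, and let each of the next $T-1$ models multiply its input by $s$. In the last model, take the value and key probes to be
$$b=\sqrt{\tfrac{T+1}2}\,e_n+\sqrt{\tfrac{T-1}2}\,\beta,\qquad c=\sqrt{\tfrac{T+1}2}\,e_n-\sqrt{\tfrac{T-1}2}\,\beta.$$
These are available because $e_n\cdot\xi_i=(y_i-z_i)/\sigma$. Only the last step has a self term, and it is $O(1/D)$ in $L^2$. Since $b\cdot c=1$,
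$$\Phi_D\to\beta^\top\Delta\big(x-(\beta\cdot x)\beta\big)+\frac{T+1}{2}(\beta\cdot x)(\beta^\top\Delta\beta+\Delta_{nn}).$$
The limit has second moment $d-1+(T+1)^2$.

**Lower bound, Step 1: the weights converge.** By (1), every Stepwise ICL model has the form
$$u_1=a^\top SKx+\mu(x),\qquad u_{t+1}=\lambda_tsu_t+\gamma_tu_t^3\quad(t<T),\qquad F=(b^\top Sc)u_T+\gamma_Tu_T^3.$$
Here $a,b,c$ are probes with $b_x=c_x=0$. The first self term is the cubic form
$$\mu(x)=\tfrac1D(a_x\cdot x)((Kx)_x\cdot x),\qquad\text{so}\qquad\|\mu\|=O(\|a\|\|K\|/D).\tag{7}$$

At $S=I$, the part of $F$ linear in $x$ tends to $\beta\cdot x$. Hence the numbers $\lambda_t$ and $b\cdot c$ are eventually nonzero. Rescale the variables $u_t$ so that these numbers equal one. Then move scalar factors from $a$ to $K$ and from $b$ to $c$ so that $\|a\|=\|b\|=1$. These changes preserve (7), and now $K^\top a\to\beta$.

The part of $\Phi_D$ linear in both $x$ and $\Delta$ is $\langle\Gamma(x),\Delta\rangle$, where
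$$\Gamma(x)=a\odot Kx+(a\cdot Kx)\big((T-1)\beta\beta^\top+b\odot c\big).$$
It is bounded by Lemma A.1. Suppose that $\|K\|+\|c\|\to\infty$. Dividing by this quantity gives limits $(\hat K,\hat c)\ne0$ with
$$a\odot\hat Kx+(\beta\cdot x)\,b\odot\hat c=0.$$
Thus $\hat K(\beta)x=0$ whenever $x\perp\beta$. Using both $\beta$ and $-\beta$ gives $\hat K=0$, and then $\hat c=0$, a contradiction. Therefore $a,b,c,K$ converge and $\mu\to0$.

**Step 2: the self terms vanish.** At $S=I$, we have $F=\chi(u_1)$, where $\chi$ is the composition of the maps $u\mapsto u+\gamma_tu^3$. Both $F$ and $u_1$ tend to $\beta\cdot x$. By polynomial interpolation, $\chi$ tends coefficientwise to the identity.

Suppose that $\gamma=\max_t|\gamma_t|$ stays bounded away from zero. Then $\sqrt\gamma\,\chi(u/\sqrt\gamma)$ also tends to the identity. This is the composition of the maps $u\mapsto u+(\gamma_t/\gamma)u^3$, so each of its subsequential limits has degree at least three. The contradiction shows that all $\gamma_t\to0$.

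Consequently, $F\to s^{T-1}(b^\top Sc)(a^\top SKx)$ as a polynomial in $(x,\beta,S)$. Taylor expansion gives $\Phi=\Phi|_{\Delta=0}+\langle\Gamma(x),\Delta\rangle$. Hence $\Lambda\ge\mathbb E\,2|\Gamma(x)|^2$, where now $K^\top a=\beta$.

**Step 3: the variance bound.** By (P4), rescale $a$ and $K$ so that $a=\beta+\omega$. Then $Kv=\bar v+\kappa(v)(\beta-\omega)$, with $\kappa$ linear. If $v$ is a uniform unit vector in $\mathbb R^d$ orthogonal to $\beta$, then
$$\mathbb E\,2|\Gamma(x)|^2=(d-1)\,\mathbb E\,2|\Gamma(v)|^2+\mathbb E\,2|\Gamma(\beta)|^2.$$
For the first term, $2|\Gamma(v)|^2$ is at least the square of
$$2v^\top\Gamma(v)\beta=1+(\omega\cdot\beta)\big(1-2\kappa(v)\,\omega\cdot v\big).$$
This quantity has mean one by the symmetry $\beta\mapsto-\beta$.

For the second term, let $\omega_\perp$ be the component of $\omega$ orthogonal to $\beta$ and $e_n$. The corresponding components of $a$ and $K\beta$ are $\omega_\perp$ and $-\kappa(\beta)\omega_\perp$. Also $\operatorname{tr}\Gamma(\beta)=T+1$. Therefore $2|\Gamma(\beta)|^2$ is at least the square of
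$$\beta^\top\Gamma(\beta)\beta+e_n^\top\Gamma(\beta)e_n=T+1+\kappa(\beta)|\omega_\perp|^2.$$
The last summand is odd in $\beta$. Jensen's inequality now gives $\Lambda\ge d-1+(T+1)^2$. ∎

### A.3 Proof of Theorem 3.2

**Upper bound.** The weights (3) give $\hat z=\beta^\top Sx$ and
$$\hat y_q=(2-s)\hat z+\hat z(2|x|^2-\hat z^2)/D.$$
Thus $\Phi_D\to\beta^\top\Delta(x-(\beta\cdot x)\beta)$, whose second moment is $d-1$.

The lower bound uses the following inequality.

**Lemma A.2.** *Let $d\ge3$ and let $w$ be a probe. For almost every $\beta$, suppose we are given orthonormal $v_1,\dots,v_{d-1}\in\mathbb R^d$ and probes $p_1,\dots,p_{d-1}$, all possibly depending on $\beta$. Suppose that $p_j(\beta')\cdot w(\beta')=v_j\cdot\beta'$ for every $\beta'$. Then*
$$\mathbb E\sum_{j=1}^{d-1}2|w(\beta)\odot p_j(\beta)|^2\ge d-1.$$

*Proof.* By (P4), rescale $w$ and the $p_j$ so that $w=\beta+\omega$. Put $r=|w(\beta)|^2$ and $t=|\omega|$. Equation (5) gives $|p|^2=|\bar v|^2+2\kappa\,v\cdot\beta+(4-r)\kappa^2$. By (6),
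$$2|w\odot p|^2=r|\bar v|^2+(v\cdot\beta+r\kappa)^2+2r(2-r)\kappa^2.$$
For a unit vector $v$, this is at least $r$ if $\kappa=0$ or $r\le2$.

Taking the same orthogonal linear combinations of the $v_j$ and the $p_j$ preserves the sum in the lemma. We can therefore arrange that at most one $p_j$ has $\kappa\ne0$. The sum is then at least $(d-1)r-r\mathbf 1\{r>2\}$. Since $\mathbb Er=1+t^2$ and $d\ge3$, it suffices to prove
$$\mathbb E[r\mathbf 1\{r>2\}]\le2t^2.$$
This is immediate if $t\ge1$ or $(1+t)^2\le2$. In the remaining case, the density of $\beta_1$ is nonincreasing on $[0,1]$, so
$$\mathbb P(r>2)\le\mathbb P\Big(\beta_1>\frac{1-t^2}{2t}\Big)\le\frac12\Big(1-\frac{1-t^2}{2t}\Big).$$
Using $r\le(1+t)^2$, we obtain
$$\mathbb E[r\mathbf 1\{r>2\}]\le\frac{(1+t)^2(t^2+2t-1)}{4t}=2t^2-\frac{1-t^2(2-t)^2}{4t}\le2t^2.\qquad∎$$

**Lower bound, Step 1: expansion.** By (1), every Coherent CoT model with $T=1$ has the form
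$$\hat z=a^\top SKx+\mu(x),\qquad F=b^\top SKx+(b^\top Sc)\hat z+H(x,\hat z).$$
Here $a,b,c$ are probes. We use only that $\mu$ and $H$ are homogeneous cubics with deterministic coefficients, and that $\mu$ obeys the bound in (7). We may assume $a\ne0$. Indeed, if $a=0$, the same predictor is represented by $c=0$, the cubic $H(x,0)$, and any nonzero $a$.

Define
$$\ell=b\cdot c=\ell_c+\eta\cdot\beta,\qquad w=b+\ell a,\qquad g=K^\top a=g_c+G\beta,$$
$$\Gamma(x)=w\odot Kx+(g\cdot x)\,b\odot c.$$
Substituting $S=I+\Delta/\sqrt D$ gives
$$\begin{aligned}\Phi_D={}&\sqrt D(K^\top w-\beta)\cdot x+\langle\Gamma(x),\Delta\rangle+D^{-1/2}(b^\top\Delta c)(a^\top\Delta Kx)\\&+\sqrt D\,\ell\mu(x)+\mu(x)\,b^\top\Delta c+\sqrt D\,H(x,\hat z).\end{aligned}$$
The first three terms form the part linear in $x$, and they have different degrees in $\Delta$. Each therefore converges. In particular, $K^\top w\to\beta$, and (P1) gives $\|a\|\|b\|\|c\|\|K\|=O(\sqrt D)$.

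By (7), the fourth term is bounded and the fifth tends to zero. The last term is therefore bounded, and we denote its limit by $\mathcal H$. Taking the part of $\Phi$ that is odd in $\Delta$ gives
$$\Lambda\ge\mathbb E\big(\langle\Gamma(x),\Delta\rangle+\mathcal H_{\rm odd}\big)^2.\tag{8}$$

**Step 2: removing the self term.** The substitution $(K,a,b,c)\mapsto(tK,a/t,b/t,tc)$ preserves $F$. We may also rescale $\hat z$ and adjust $c$ and $H$ accordingly. These changes preserve $\Gamma$ and allow us to impose $\|w\|=\|a\|=1$. Assume that $w$ and $a$ converge and that $K/\|K\|\to\hat K$.

For fixed $(x,\beta)$, the function $\Delta\mapsto H(x,\hat z)$ is invariant under translations orthogonal to $a\odot Kx$. Passing to the limit, for almost every $(x,\beta)$ the function $\mathcal H$ depends on $\Delta$ only through $a^\top\Delta\hat Kx$.

Let $P=P(\beta)$ be an orthogonal projection with $Pa=0$ or $P\hat K=0$. Given $(x,\beta)$, the variable $a^\top\Delta\hat Kx$ is independent of $P\Delta P$. Hence $\mathcal H_{\rm odd}$ has conditional mean zero given $(x,\beta,P\Delta P)$. Applying the conditional Jensen inequality to (8) and averaging over $x$ gives
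$$\Lambda\ge\mathbb E\sum_{j=1}^{d-1}2|P\Gamma(v_j)P|^2\tag{9}$$
for any orthonormal $v_1,\dots,v_{d-1}$, possibly depending on $\beta$. If $\mathcal H$ does not depend on $\Delta$, then (9) holds with $P=I$.

**Step 3: bounded $K$.** Assume that $K$ converges. Write $w=w'+(\eta\cdot\beta)a$, where $w'=b+\ell_ca$ is a probe.

For the limiting $a\ne0$, the linear map $(w',\eta)\mapsto w$ is injective. To see this, evaluate $w=0$ at antipodal points orthogonal to $\eta$, which gives $w'=0$ and then $\eta=0$. Thus $w'$ and $\eta$ converge, and in the limit
$$K^\top w'+(\eta\cdot\beta)g=\beta.\tag{10}$$

Let $\hat g$ be the limit of $g/\|g\|$. If $g=0$ along the sequence, let $\hat g$ be any nonzero constant vector. By (P1), $\|g\|\,b\odot c$ is bounded, so it has a limit $B$ and
$$\Gamma(x)=w\odot Kx+(\hat g\cdot x)B.$$
Choose the $v_j$ orthogonal to $\hat g(\beta)$. Then $\Gamma(v_j)=w\odot Kv_j$ and $g(\beta)\cdot v_j=0$.

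*Case 1: $G\ne0$ in the limit.* By (10) and (P3), $\eta=0$, so $w$ is a probe.

Fix $(x,\beta,\Delta)$ such that $G^\top x$ is not a multiple of $\beta$. The contribution of $\Delta$ to $\hat z$ tends to zero. The derivative of $\hat z|_{\Delta=0}$ along the sphere has a nonzero limit at $\beta$. There are therefore unit vectors $\beta_D\to\beta$ with $\hat z(x,\beta,\Delta)=\hat z(x,\beta_D,0)$. It follows that $\mathcal H(x,\beta,\Delta)=\mathcal H(x,\beta,0)$.

Thus (9) holds with $P=I$, and Lemma A.2 gives $\Lambda\ge d-1$.

*Case 2: $G=0$ in the limit.* For $v\perp g_c$, we have $a\cdot Kv\equiv0$ and, by (10), $w'\cdot Kv\equiv v\cdot\beta$. By (P4), rescale $w$ and $K$ inversely so that $w'=\beta+\omega$.

By (4), the condition $G=0$ means that
$$a_z(Kv)_x+(Kv)_za_x=0\qquad\text{for all }v.$$
Since $d\ge3$, some nonzero $v\perp g_c$ has $(Kv)_z=0$. For this vector $(Kv)_x=v$, so $a_z=0$. Hence $a$ is a constant unit vector, and either $a_x=0$ or $K$ is constant in $\beta$.

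Take $P=I-aa^\top$. Then $P\Gamma(v_j)P=Pw'\odot Kv_j$, and (9) becomes
$$\Lambda\ge\mathbb E\sum_{j=1}^{d-1}\big(|Pw'|^2|Kv_j|^2+(v_j\cdot\beta)^2\big).\tag{11}$$

(a) If $a_x=0$, then $a=\pm e_n$ and $Pw'$ is a probe. Lemma A.2 applies to $Pw'$ and the probes $Kv_j$.

(b) If $a_x\ne0$ and $g_c\ne0$, then the $v_j$ can be chosen independently of $\beta$. Since $K$ is constant, (5) gives $|Kv_j|\ge1$. Also $\mathbb E|Pw'|^2\ge\mathbb E|P\beta|^2\ge1-1/d$ and $\mathbb E(v_j\cdot\beta)^2=1/d$. Each summand in (11) has mean at least one.

(c) Suppose that $a_x\ne0$ and $g_c=0$. By (5), $Kv\in v+\mathbb Re_n$ for all $v$, the range of $K$ is $a^\perp$, and $P\omega=0$. In particular, $\delta=|a_x|^2$ lies in $(0,1)$. Put $u=a_x/\sqrt\delta$ and $\tau=(u\cdot\beta)^2$. Then
$$|Pw'|^2=1-\delta\tau,\qquad |Kv_j|^2=1+\frac{\delta}{1-\delta}(u\cdot v_j)^2.$$
With $\alpha=\delta(1-\delta\tau)/(1-\delta)$, the sum in (11) equals
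$$(d-1)(1-\delta\tau)+\sum_jv_j^\top(\alpha uu^\top+\beta\beta^\top)v_j.$$
The last sum is at least the trace of $\alpha uu^\top+\beta\beta^\top$ minus its largest eigenvalue. This difference is the smaller root $\lambda_-$ of
$$\pi(\lambda)=\lambda^2-(1+\alpha)\lambda+\alpha(1-\tau).$$
At $\lambda_0=\delta(1-\tau)$, direct substitution gives
$$\pi(\lambda_0)=\delta^2(1-\tau)(1-2\tau),\qquad -\pi'(\lambda_0)=1+\delta+\Big(\frac{\delta^2}{1-\delta}-2\delta\Big)(1-\tau)>0.$$
The function $W(\tau)=\delta^2(1-\tau)/(-\pi'(\lambda_0))$ is nonnegative and decreasing on $[0,1]$. By convexity of $\pi$,
$$\lambda_-\ge\lambda_0+W(\tau)(1-2\tau)\ge\lambda_0+W(\tfrac12)(1-2\tau).$$
Since $\mathbb E\tau=1/d$, we conclude that $\Lambda\ge(d-1)(1-\delta/d)+\delta(1-1/d)=d-1$.

**Step 4: unbounded $K$.** Assume that $\|K\|\to\infty$. Take a singular value decomposition of $K$ as a map into the space of probes:
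$$Kv_j=s_jp_j\quad(0\le j\le d-1),\qquad s_0\ge s_1\ge\cdots.$$
We may assume that the orthonormal vectors $v_j$ and the orthonormal probes $p_j$ converge. Since $\Gamma$ is bounded and $\|w\odot Kv_0\|\to\infty$, the probes $b,c$ are eventually nonzero. Let $\hat b,\hat c$ be their limits after normalization.

Whenever $s_j\to\infty$, dividing $\Gamma(v_j)$ by $s_j$ and using (P1) gives
$$w\odot p_j=\gamma_j\,\hat b\odot\hat c\tag{12}$$
for a nonzero affine function $\gamma_j$. If this held for both $j=0$ and $j=1$, then $p_0$ and $p_1$ would be parallel almost everywhere, contrary to (P2). Hence $s_1$ is bounded. For $j\ge1$, let $k_j$ be the limit of $Kv_j$. From $K^\top w\to\beta$, we obtain
$$p_0\cdot w\equiv0,\qquad k_j\cdot w\equiv v_j\cdot\beta.\tag{13}$$

We claim that $w$ is a probe. By (12) and uniqueness of factorization into linear forms, at almost every $\beta$ the vector $p_0$ is parallel to $\hat b$ or $\hat c$. By (P2), it is a constant multiple of one of them, say $\hat c$. Then $w=\gamma\hat b$ for an affine function $\gamma$, and
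$$\gamma\,(k_j\cdot\hat b)=v_j\cdot\beta\qquad(j=1,2).$$
If $\gamma$ were nonconstant, (P3) would make both factors $k_j\cdot\hat b$ constant. Then $v_1$ and $v_2$ would be parallel, which is impossible. This proves the claim.

Let $P$ project orthogonally to $p_0(\beta)$. Almost everywhere, we have $P\hat K=0$, $Pw=w$ and $P(\hat b\odot\hat c)P=0$. For $j\ge1$, the difference $\Gamma(v_j)-w\odot k_j$ is an affine function times $\hat b\odot\hat c$, again by (P1). Therefore
$$P\Gamma(v_j)P=w\odot Pk_j.$$
At each $\beta$, the vector $Pk_j$ is the value of a probe $k_j-tp_0$ for some number $t$. By (13), this probe satisfies the hypothesis of Lemma A.2. Equation (9) gives $\Lambda\ge d-1$. ∎

### A.4 Proof of Theorem 3.3

**Part 1.** We bound the Bayes risk given a set of statistics that determines the prediction.

Let $m=T+1$, and let $\mathsf v_1,\dots,\mathsf v_m$ be the value vectors of the $m$ steps. Choose a subspace $N\subset\mathbb R^d$ of dimension $d-m$ orthogonal to their $x$-parts. Write the projection of $\beta$ onto $N$ as $\rho\theta$, with $\rho\ge0$ and $|\theta|=1$. Put $\zeta=(\theta\cdot x_i)_{i\le D}$. Then $\mathbb E\rho^2=(d-m)/d$, and $\zeta\sim N(0,I_D)$ is independent of $\beta$.

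Let $\mathcal F$ be generated by $\zeta$, the noises $\epsilon_i$, and the projections of $\beta$ and the $x_i$ onto $N^\perp$. Given $\mathcal F$, the vector $\theta$ is uniform on the sphere of $N$. The matrix of the projections of the $x_i$ onto $N$ is
$$X=\theta\zeta^\top+Z.$$
Given $(\mathcal F,\theta)$, the columns of $Z$ are independent standard Gaussian vectors in $N\cap\theta^\perp$.

All $z_i$ and $y_i$, and the $m$ sequences $(\mathsf v_t^\top h_i)_{i\le D}$, are $\mathcal F$-measurable. Choose an $\mathcal F$-measurable orthonormal basis $o_1,\dots,o_j$ of the span of these sequences, with $j\le m$ and $o_2,\dots,o_j\perp\zeta$. If the span is zero, take one arbitrary unit vector. By (1), the prediction is a function of $x$, $\mathcal F$ and $Y=(Xo_1,\dots,Xo_j)$. Hence
$$R\ge\mathbb E\big[\rho^2\,|\theta-\mathbb E[\theta\mid\mathcal F,Y]|^2\big].$$

Given $\mathcal F$, the law of $(\theta,Y)$ is invariant under the orthogonal group of $N$. The conditional mean thus has an equivariant version. It is fixed by every orthogonal map that fixes $Y$, so it lies in the column span of $Y$.

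Let $U$ be the squared norm of the component of $Zo_1$ orthogonal to $Zo_2,\dots,Zo_j$. Given $\mathcal F$, it is chi-squared with $d-m-j\ge d-2m$ degrees of freedom. Moreover,
$$\operatorname{dist}(\theta,\operatorname{span}Y)^2=\frac{U}{(\zeta\cdot o_1)^2+U}\ge\frac{U}{|\zeta|^2+U}.$$
Replacing $U$ by an independent $\chi^2_{d-2m}$ variable can only decrease the conditional mean of the last ratio. The resulting ratio is independent of $\rho$ and has a beta distribution with mean $(d-2m)/(D+d-2m)$. This proves Part 1.

**Part 2.** Every self term has degree at least three in $x$. The part of $F$ linear in $x$ is therefore a polynomial of degree at most $T+1$ in $S$, and it vanishes at $S=0$.

The corresponding part of $\Phi_D$ has degree at most $T+1$ in $\Delta$ and equals $-\sqrt D\,\beta\cdot x$ at $\Delta=-\sqrt D\,I$. Thus $\|\Phi_D\|=\Omega(D^{-T/2})$, uniformly over the weights. Lemma A.1 gives $R=\Omega(D^{-(T+1)})$. ∎

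### A.5 Proof of Theorem 3.4

We first approximate $S^{-1}$ by a product of rank-one updates, and then implement each update as one reasoning step. Let $J$ be the $n\times d$ inclusion matrix, and let $E_{ij}=e_ie_j^\top$.

**Lemma A.3.** *For every $k\ge2$, there are a real $n\times d$ matrix $K$, an integer $m$, and vectors $a_t,c_t\in\mathbb R^n$ such that the product*
$$\Pi(S)=(I+c_ma_m^\top S)\cdots(I+c_1a_1^\top S)$$
*has the following property. For symmetric $S=I+\Delta$, the polynomial $J^\top S\,\Pi(S)K-I_d$ has no terms of degree less than $k$ in $\Delta$. For $k=2$, one can take $m=3d$.*

*Proof for $k=2$.* A sweep with parameter $\lambda\ne0$ applies $I+(\lambda-1)E_{jj}S$ for $j=1,\dots,d$ in order. It preserves $\mathbb R^d$. Write $J^\top\Delta J=\Delta_L+\Delta_U$, where $\Delta_L$ is strictly lower triangular and $\Delta_U$ is upper triangular. The sweep sends $\varphi\in\mathbb R^d$ to the solution $\varphi'$ of
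$$\varphi'=\lambda\varphi+(\lambda-1)(\Delta_L\varphi'+\Delta_U\varphi).$$
Its matrix is therefore
$$\lambda\big(I+(\lambda-1)\Delta_L+(1-1/\lambda)\Delta_U\big)+O(|\Delta|^2).$$
Use three sweeps, with $\lambda_1=-1$ and with $\lambda_2,\lambda_3$ the two real roots of $\lambda^2-3\lambda+3/5$. These satisfy
$$\sum_i\lambda_i=2,\qquad\sum_i\lambda_i^{-1}=4,\qquad\prod_i\lambda_i=-\tfrac35.$$
The product of the sweeps is $-\frac35(I-\Delta_L-\Delta_U)+O(|\Delta|^2)$. Taking $K=-\frac53J$ proves the claim.

*Proof for general $k$.* Let $\mathcal R$ be the algebra of real polynomials in the entries of $\Delta$, modulo terms of degree at least $k$. It is finite-dimensional, and $S=I+\Delta$ is invertible over $\mathcal R$. We take $K=J$ and show that $\Pi(S)J=S^{-1}J$ can be achieved over $\mathcal R$.

Let $\mathcal G$ be the group of finite products of the matrices $\exp(tE_{ij}S)$ with $t\in\mathbb R$. Let $\mathfrak g$ be the real span of the conjugates $UE_{ij}SU^{-1}$ with $U\in\mathcal G$. This span is invariant under conjugation by $\mathcal G$. Differentiating the conjugation shows that $\mathfrak g$ is a Lie algebra. It contains $MS$ for every real matrix $M$.

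*Step 1: $\mathfrak g$ contains all traceless matrices over $\mathcal R$.* Let $\bar{\mathfrak g}$ be the Lie algebra of traceless parts of elements of $\mathfrak g$. Let $\mathfrak g_l$ consist of the degree-$l$ parts of those elements of $\bar{\mathfrak g}$ that have no terms of lower degree. Then
$$\mathfrak g_0=\mathfrak{sl}_n(\mathbb R),\qquad[\mathfrak g_l,\mathfrak g_{l'}]\subset\mathfrak g_{l+l'}.$$
For real matrices $M,N$,
$$[MS,NS]-[M,N]S=(M\Delta N-N\Delta M)S\in\mathfrak g.$$
Taking $M=E_{1i}$ and $N=E_{j2}$ with $i\le j$ gives an element $Y\in\mathfrak g_1$ with $Y_{12}=\Delta_{ij}$. Hence
$$[E_{21},[E_{21},Y]]=-2\Delta_{ij}E_{21}\in\mathfrak g_1.$$
Since $\mathfrak{sl}_n(\mathbb R)$ is simple, $\Delta_{ij}\mathfrak{sl}_n(\mathbb R)\subset\mathfrak g_1$ for all $i,j$. Since it equals its own commutator algebra, induction shows that $\mathfrak g_l$ contains every traceless homogeneous matrix of degree $l$. Thus $\bar{\mathfrak g}=\mathfrak{sl}_n(\mathcal R)$, and
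$$\mathfrak g\supset[\mathfrak g,\mathfrak g]=[\bar{\mathfrak g},\bar{\mathfrak g}]=\mathfrak{sl}_n(\mathcal R).$$

*Step 2: $\mathcal G$ reaches the target.* Let $\mathcal X$ be the set of $Q\in\mathcal R^{n\times d}$ whose constant term has rank $d$. It is open, and it is connected because $n>d$.

Every $Q\in\mathcal X$ equals $UJ$ for an invertible matrix $U$ over $\mathcal R$. The first $d$ columns of a traceless $n\times n$ matrix are arbitrary, so
$$\mathfrak gQ\supset\mathfrak{sl}_n(\mathcal R)\,UJ=U\,\mathfrak{sl}_n(\mathcal R)J=\mathcal R^{n\times d}.$$
Choose conjugates $Y_1,\dots,Y_p$ of the generators that span $\mathfrak g$. The map $t\mapsto\prod_l\exp(t_lY_l)Q$ takes values in $\mathcal GQ$ and has surjective derivative at zero. Every orbit in $\mathcal X$ is therefore open. By connectedness there is only one orbit, so $Q^*:=S^{-1}J=U^*J$ for some $U^*\in\mathcal G$.

*Step 3: finitely many updates suffice.* Set
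$$\psi(t)=\prod_l\exp(t_lY_l)\,U^*J.$$
This is a fixed product of factors $\exp(\tau E_{ij}S)$ applied to $J$, where each $\tau$ is a constant or a coordinate of $t$. Replace each factor by $(I+\tau E_{ij}S/\nu)^\nu$ and call the resulting map $\psi_\nu$. Then $\psi_\nu\to\psi$ locally uniformly as $\nu\to\infty$.

Since $\psi$ is a submersion at zero, it has a continuous right inverse $\varrho$ on a closed ball centered at $Q^*$. For large $\nu$, the map
$$Q\mapsto Q^*+Q-\psi_\nu(\varrho(Q))$$
sends this ball into itself. Brouwer's theorem gives a point with $\psi_\nu(\varrho(Q))=Q^*$. Every factor of $\psi_\nu$ has the form $I+ca^\top S$, as required. ∎

**Implementation in the transformer.** Take $K,m,a_t,c_t$ from Lemma A.3. Put $l=\lceil k/2\rceil$, and let $T\ge m+l$. For a column $h=(x,z^{(1)},\dots,z^{(T)},y)$, define linear maps
$$Ch=\big(x,(y-z^{(T)})/\sigma\big),\qquad Bh=Kx+\sum_{t\le m}c_tz^{(t)},$$
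and set $A=C^\top B$.

Give step $T$ the zero value vector. Then $Ch_i=\xi_i$, and at every step $Ch_q=\xi_q:=(x_q,0)$. Put $S'=S+\xi_q\xi_q^\top/D$.

For $t\le m$, use the value vector $C^\top a_t$. Let $\varphi_{t-1}=Bh_q$ at step $t$. Equation (1), including its self term, gives
$$\hat z^{(t)}=a_t^\top S'\varphi_{t-1},\qquad\varphi_t=(I+c_ta_t^\top S')\varphi_{t-1}.$$
After step $m$, the vector $Bh_q$ stays equal to $\varphi=\Pi(S')Kx_q$.

Use steps $m+1,\dots,m+l-1$ and the final step to produce outputs $u_1,\dots,u_l$, so that $u_l=\hat y_q$. For $u_1$, let the value vector select the row of $z^{(T)}$, whose query entry is $u_0:=0$. For $u_{j+1}$ with $j\ge1$, let it select the row holding $u_j$. All unused steps have zero value vectors.

Each selected row contains $z_i$ in the demonstrations. Thus (1) gives $u_{j+1}=\beta^\top J^\top S\varphi+u_j\,\xi_q^\top\varphi/D$, or equivalently,
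$$u_{j+1}-z_q=\beta^\top\big(J^\top S'\Pi(S')K-I_d\big)x_q+(u_j-z_q)\frac{\xi_q^\top\varphi}{D}.$$
In every $L^p$ with $p<\infty$, we have $S'-I=O(D^{-1/2})$ and $\xi_q^\top\varphi=O(1)$. By Lemma A.3, the first term on the right is $O(D^{-k/2})$ in each of these spaces. Iterating the recursion and using Hölder's inequality gives
$$\hat y_q-z_q=O(D^{-k/2}+D^{-l})=O(D^{-k/2})\qquad\text{in }L^2.$$
Therefore $R=O(D^{-k})$, with $T_0(d,k)=m+\lceil k/2\rceil$. For $k=2$, this length is $3d+1$.

The argument uses only that the $\xi_i$ are i.i.d. with identity second moment and that all moments are finite. To obtain Remark 3.1, let $\Sigma=\mathbb Exx^\top$. Replace $x$ by $\Sigma^{-1/2}x$ in the definitions of $B$ and $C$, and replace $\beta$ by $\Sigma^{1/2}\beta$ in the analysis. ∎
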